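\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\TU}{\mathcal{C}^{\mathrm{TU}}}

\begin{document}

\title{Core Equivalence in Combinatorial Markets with Side Payments:\\
An Exact Characterization and Worst-Case Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether an outcome of a combinatorial market is stable depends on the pricing rule and on who may make side payments to whom. Grosz \& Vanoli~\cite{GV} gave sufficient conditions under which the resulting core is the core with transferable utility (the TU-core). For each of their five market settings and every undirected network of side payments, we determine whether the two cores coincide in all economies. The only obstructions are triples of agents, not all on the same side of the market, no two of whom can pay each other. We also characterize the networks under which a setting is payoff equivalent to the most flexible one.

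We then measure the failure of core equivalence by the largest ratio of the buyers' willingness to pay to the sellers' opportunity cost that a stable outcome can leave unexploited. For linear prices, this gap is exactly $1$, $2$, or $\infty$, depending on the network. For buyer-personalized prices, it equals an explicit network parameter $\sigma$, which is at most the number of sellers. For anonymous bundle prices, it lies between $\sigma$ and $16\sigma\log_2(4\sigma)$, regardless of the numbers of buyers and items. All results assume quasi-linear utilities and monotone valuations.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

In a combinatorial market, buyers and sellers exchange packages of indivisible items for money. The usual test of stability is the core with transferable utility, which lets every coalition divide its gains from trade freely. Market rules often prevent this. An exchange may require equal prices for equal goods, and payments outside the exchange may be possible only between certain participants. A coalition can then have a profitable trade but no way of making it profitable for each member.

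This difficulty is absent from the assignment market of Shapley \& Shubik~\cite{SS}, whose core outcomes need payments only between trading partners. For packages, Bikhchandani \& Ostroy~\cite{BO} define four market settings, called orders, with linear, anonymous bundle, buyer-personalized, and fully personalized prices. Bichler \& Waldherr~\cite{BW} add a fifth, in which every agent settles an individual price with a clearinghouse.

Grosz \& Vanoli~\cite{GV} equip these five settings with side payments. One partition $\T^r$ of the agents describes the payments allowed in the market, and a second partition $\T$ describes the groups that may redistribute utility afterwards. Their Theorem~1.3 states that the resulting core equals the TU-core in three cases: in the fourth and fifth orders; in the third order if the join $\T\vee\T^r$ keeps all sellers together; and in every order if the join keeps all sellers together and all buyers together. Their Theorem~1.1 gives sufficient conditions for two settings to realize the same payoffs. They separate particular side-payment regimes by examples. To our knowledge, neither a characterization for general transfer structures nor a guarantee outside these cases was known.

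In related work, Bichler, Fux \& Goeree~\cite{BFG} study the efficiency lost by imposing linear and anonymous prices on an exchange. Feldman, Gravin \& Lucier~\cite{FGLcwe,FGLstable} bound the welfare of bundle and item prices at which each buyer receives a most preferred set, a requirement different from coalitional stability. Graph restrictions on cooperation go back to Myerson~\cite{Myerson}; see also~\cite{BLV}. In those games, the components of a coalition cannot cooperate at all. Here they can still trade at market prices.

\subsubsection*{Our Contributions.}

Fix non-empty sets $I$ of buyers and $J$ of sellers. A \emph{side-payment network} is an undirected graph $G$ on $N=I\cup J$. A coalition $C$ may transfer money along the edges of the induced graph $G[C]$. Every pair of partitions in~\cite{GV} gives such a network (Remark~\ref{rem:partitions}). For an economy $\E$, we write $\Core_h(\E,G)$ for the core of the $h^{\mathrm{th}}$-order market and $\TU(\E)$ for the TU-core. As in~\cite{GV}, utilities are quasi-linear and valuations are monotone.

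A \emph{seller triple} is an independent set of $G$ with two sellers and one buyer. A \emph{buyer triple} is an independent set with two buyers and one seller. An \emph{$h$-obstruction} is a triple of either kind if $h\in\{1,2\}$, and a seller triple if $h=3$. There are no $h$-obstructions for $h\in\{4,5\}$. A triple is \emph{split} if its members lie in three different components of $G$. Our first result settles both inclusions between the cores.

\begin{theorem}\label{thm:core}
Let $G$ be a side-payment network and $h\in\{1,\dots,5\}$.
\begin{enumerate}[label=(\roman*)]
\item $\Core_h(\E,G)\subseteq\TU(\E)$ for every economy $\E$ if and only if $G$ has no $h$-obstruction.
\item $\TU(\E)\subseteq\Core_h(\E,G)$ for every economy $\E$ if and only if $G$ has no split $h$-obstruction.
\end{enumerate}
In particular, the two cores coincide in every economy if and only if $G$ has no $h$-obstruction.
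\end{theorem}

For example, every partition into two blocks yields the TU-core in all five orders, however the blocks mix buyers and sellers. The theorem also shows that the join of two partitions governs only the inclusion in~(ii). As a result, the conditions on the join in \cite[Theorem~1.3]{GV} are not sufficient for completely arbitrary $\T$ (Example~\ref{ex:join}). They are sufficient under the hypotheses of \cite[Lemma~2.6]{GV}, on which the proof there rests.

When the cores differ, we ask by how much. Suppose that the agents currently have payoffs $\rho_k$, and that a coalition $C$ considers a trade in which buyer $i$ receives the bundle $s_i$ and seller $j$ gives up the bundle $z_j$. Buyer $i$ would pay up to $v_i(s_i)-\rho_i$, and seller $j$ would ask for $v_j(z_j)+\rho_j$. We call $\rho\ge0$ \emph{$\alpha$-stable} if every trade of every coalition satisfies
\begin{equation}\label{eq:alpha}
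\sum_{i\in C\cap I}\bigl(v_i(s_i)-\rho_i\bigr)\;\le\;\alpha\sum_{j\in C\cap J}\bigl(v_j(z_j)+\rho_j\bigr).
\end{equation}
For $\alpha=1$, these are the inequalities of the TU-core. In general, they say that even unrestricted transfers allow no profitable deviation if only a fraction $1/\alpha$ of the buyers' money reaches the sellers. This is a two-sided variant of the taxation of coalitions in~\cite{FK}. The \emph{stability gap} $\alpha_h(G)$ is the least $\alpha\ge1$ such that, in every economy, all vectors in $\Core_h(\E,G)$ are $\alpha$-stable. It is $\infty$ if no such $\alpha$ exists.

The gap is controlled by the parameter
\[
\sigma(G)=1+\max_{\substack{i\in I,\ j\in J\\ i,\,j\text{ non-adjacent}}}\bigl|\{j'\in J\setminus\{j\}: j'\text{ is adjacent to neither $i$ nor $j$}\}\bigr|,
\]
where an empty maximum is $0$. Thus $1\le\sigma(G)\le|J|$, and $\sigma(G)=1$ exactly when there is no seller triple.

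\begin{theorem}\label{thm:gap}
Let $G$ be a side-payment network and $\sigma=\sigma(G)$. Then
\[
\alpha_3(G)=\sigma\qquad\text{and}\qquad\alpha_4(G)=\alpha_5(G)=1.
\]
For the first two orders, the following holds.
\begin{itemize}
\item If $G$ has neither a buyer triple nor a seller triple, then $\alpha_1(G)=\alpha_2(G)=1$.
\item If $G$ has a buyer triple but no seller triple, then $\alpha_1(G)=2$ and $3/2\le\alpha_2(G)\le2$.
\item If $G$ has a seller triple, then $\alpha_1(G)=\infty$ and $\sigma\le\alpha_2(G)\le16\sigma\log_2(4\sigma)$.
\end{itemize}
\end{theorem}

So in four of the five orders, the gap is determined exactly for every network. In the second order, it is determined up to a factor logarithmic in $\sigma$, and it is bounded in terms of the number of sellers alone. The two sides of the market behave differently even under anonymous prices. With linear prices, forbidding payments among buyers costs a factor of at most two as long as the sellers can pay each other, while the reverse restriction can cost an unbounded factor. If the sellers' valuations are zero, the theorem also bounds the welfare of every stable outcome (Corollary~\ref{cor:welfare}).

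Finally, we make the comparisons between orders in \cite[Theorem~1.1]{GV} exact, taking the fifth order as the benchmark.

\begin{theorem}\label{thm:payoff}
Let $G$ be a side-payment network and $h\in\{1,\dots,4\}$. The $h^{\mathrm{th}}$- and fifth-order settings are payoff equivalent under $G$ in every economy if and only if $G$ has no split $h$-obstruction and some component of $G$ contains all buyers or all sellers.
\end{theorem}

\section{Preliminaries}

We use the market model of~\cite{BO,BW,GV}. A \emph{bundle} is a non-negative integer vector $\omega$ indexed by a finite set of items, and $|\omega|$ is its total number of units. An \emph{economy} $\E$ on $N$ specifies the items, a possibly empty endowment $\Omega_j$ for each seller, and a monotone valuation $v_k$ with $v_k(0)=0$ for each agent. A \emph{coalition} is a non-empty set $C\subseteq N$. We write $C_I=C\cap I$, $C_J=C\cap J$, and $x(S)=\sum_{k\in S}x_k$.

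A \emph{trade} of $C$ consists of cumulative bundles $s_i$ for $i\in C_I$ and $z_j\le\Omega_j$ for $j\in C_J$ with $\sum_i s_i=\sum_j z_j$. Its \emph{welfare} is $\sum_i v_i(s_i)-\sum_j v_j(z_j)$. The maximum welfare of a trade of $C$ is denoted by $W(C)$, and $W(\emptyset)=0$.

In the first four orders, a trade is carried out by an \emph{allocation}. For all $i\in C_I$ and $j\in C_J$, buyer $i$ requests a package $s_{ij}$ and seller $j$ offers a package $z_{ij}$, such that $s_i=\sum_j s_{ij}$ and $z_j=\sum_i z_{ij}$. Prices satisfy $p_{ij}(\omega)\ge0$ and $p_{ij}(0)=0$. Buyer $i$ pays $p_i=\sum_j p_{ij}(s_{ij})$, and seller $j$ receives $p_j=\sum_i p_{ij}(z_{ij})$. The orders impose the following restrictions.
\begin{center}\small
\begin{tabular}{c|l|l}
Order & Requested and offered packages & The price $p_{ij}(\omega)$\\\hline
1 & no further condition & is one common linear function of $\omega$\\
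2 & agree as multisets & depends only on $\omega$\\
3 & agree as multisets for each buyer $i$ & depends only on $i$ and $\omega$\\
4 & $s_{ij}=z_{ij}$ for all $i,j$ & is arbitrary
\end{tabular}
\end{center}
In the fifth order, only the trade and the cumulative prices $p_k\ge0$ are specified. An agent with an empty bundle has price zero, and the budget balance condition $p(C_I)=p(C_J)$ is required. In the other orders, budget balance is automatic.

An \emph{assignment} is a trade together with an allocation and prices admissible in the given order. Before side payments, it gives the payoffs $\pi_i=v_i(s_i)-p_i$ and $\pi_j=p_j-v_j(z_j)$. The \emph{net payment} of a set $K\subseteq C$ is $p(K_I)-p(K_J)$.

An allocation is \emph{direct} if $s_{ij}=z_{ij}$ for all $i,j$. We then denote this package by $\omega_{ij}$ and call $j$ a \emph{supplier} of $i$ if $\omega_{ij}\ne0$. Matching the units sold with the units bought shows that every trade has a direct allocation (see~\cite{BO}). A direct allocation with linear prices gives an assignment in each of the five orders.

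\subsection{Stability}

Payments along the edges of a connected graph can produce any redistribution among its vertices. This leads to the following definition.

\begin{definition}[Core]
An assignment of $C$ \emph{realizes} $\rho\in\R^C$ if $\rho(K)=\pi(K)$ for every component $K$ of $G[C]$. A coalition $C$ \emph{blocks} $\rho\in\R^N$ in order $h$ if it has an $h^{\mathrm{th}}$-order assignment with $\pi(K)>\rho(K)$ for every component $K$ of $G[C]$. The \emph{core} $\Core_h(\E,G)$ consists of the vectors that are realized by an $h^{\mathrm{th}}$-order assignment of $N$ and are not blocked in order $h$.
\end{definition}

Equivalently, $C$ blocks if side payments within $C$ can make all of its members strictly better off. Core vectors are non-negative, because singletons would block otherwise. For the complete network, the core in every order is
\[
\TU(\E)=\{\rho\in\R^N:\ \rho(N)=W(N)\text{ and }\rho(C)\ge W(C)\text{ for all }C\subseteq N\}.
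\]

\begin{remark}\label{rem:partitions}
Grosz \& Vanoli consider five side-payment regimes $r$: among all agents (full), within each side (sep), among buyers (buy), among sellers (sell), and none (no). Let $\T^r$ be the corresponding partition. Their $\T$-core \cite[Definition~2.4]{GV} allows side payments within the blocks of $\T^r$ and compares payoffs through their sums over the blocks of $\T$. A deviation has to improve every block of $\T$ that meets the coalition.

Let $G$ join two agents whenever they share a block of $\T$ or a block of $\T^r$. Side payments inside a coalition $C$, followed by redistribution within the sets $T\cap C$ for $T\in\T$, are exactly the transfers along $G[C]$. Hence their $\T$-core is $\Core_h(\E,G)$. The components of $G$ are the blocks of $\T\vee\T^r$. They are cliques if $\T$ is comparable with $\T^r$ or is one of the five named partitions, which are the hypotheses of \cite[Lemma~2.6]{GV}. In that case, each condition of \cite[Theorem~1.3]{GV} excludes all $h$-obstructions.\footnote{The authors of~\cite{GV} also mention a convention that agents who do not trade receive zero payoff in a core outcome. We do not impose it, and imposing it would not change Theorems~\ref{thm:core} and~\ref{thm:gap}. It holds automatically for TU-core vectors, and in Lemma~\ref{lem:embed} every agent with positive payoff has to trade.}
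\end{remark}

\subsection{Components of a Coalition}

We first relate the obstructions to the components of induced subgraphs.

\begin{lemma}\label{lem:components}
Let $C$ contain a buyer and a seller, and let $G[C]$ have at least three components.
\begin{enumerate}[label=(\alph*)]
\item If $C_J$ lies in one component, then $C$ contains a buyer triple that meets three components of $G[C]$.
\item Otherwise, $C$ contains a seller triple that meets three components of $G[C]$. Moreover, each buyer in $C$ is non-adjacent to at most $2\sigma(G)-2$ sellers in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a seller and one buyer from each of two other components.

For (b), first consider any buyer $i$ and sellers $j,j'$ in three different components. A seller in $C$ that is non-adjacent to $i$ lies outside the component of $j$ or outside that of $j'$. By the definition of $\sigma(G)$, there are at most $\sigma(G)-1$ such sellers of each kind. So $i$ satisfies the stated bound.

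If $C_J$ meets at least three components, then such $j,j'$ exist for every buyer. If $C_J$ meets exactly two, they exist for a buyer in a third component. This buyer is non-adjacent to all of $C_J$, so $|C_J|\le2\sigma(G)-2$, and the bound holds for all buyers.
\end{proof}

\subsection{Moving Money Through Prices}

Two tools are used repeatedly. The first extends an idea from \cite[Lemma~3.13]{GV}, where all money passes from the buyers to the sellers through the price of one item.

\begin{lemma}\label{lem:import}
Consider a trade of $C$ and a set $K\subseteq C$. At least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item For every $t\ge0$, there are linear prices at which the net payment of $K$ is $t$.
\item $K$ has a trade of its own in which each buyer receives $s_i$ and each seller gives up at most $z_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=\sum_{i\in K_I}s_i-\sum_{j\in K_J}z_j$. If $x_a>0$ for some item $a$, give $a$ the price $t/x_a$ and all other items the price zero. Otherwise $x\le0$, and the sellers of $K$ obtain (b) by withholding the excess $-x$.
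\end{proof}

The second tool is the supply--demand theorem for bipartite graphs.

\begin{lemma}[Gale~\cite{Gale}]\label{lem:gale}
Consider a bipartite graph between buyers with supplies $a_i\ge0$ and sellers with demands $c_j\ge0$. Suppose that for every set $S$ of sellers, the neighbors of $S$ have total supply at least $c(S)$. Then there are numbers $f_{ij}\ge0$, vanishing on non-edges, with $\sum_jf_{ij}\le a_i$ for all $i$ and $\sum_if_{ij}=c_j$ for all $j$.
\end{lemma}

\section{Equivalences}

This section determines which payoffs the grand coalition can realize, a question that depends only on the components of $G$.

\subsection{Payoff Equivalence}

Following~\cite{GV}, two settings are \emph{payoff equivalent} under $G$ if they admit the same pairs of a trade of $N$ and a vector $\rho\ge0$ realized with that trade. Passing to cumulative prices turns every assignment into a fifth-order assignment, so only the converse direction is at issue. The next lemma adapts the constructions of \cite[Lemmas~3.13, 3.15 and~3.16]{GV}.

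\begin{lemma}\label{lem:payoff}
Suppose that $G$ has no split $h$-obstruction and that a component $K_0$ contains $I$ or $J$. Then every vector realized in the fifth order is realized in order $h$ with the same trade.
\end{lemma}

\begin{proof}
We may assume $h\le4$. Let $p_k$ be the fifth-order prices, and choose a direct allocation of the trade. By budget balance, it suffices to reproduce the net payment of each component other than $K_0$. Each such component consists only of buyers or only of sellers.

If $G$ is connected, use zero prices. If there is exactly one other component $K$, let $n$ be the number of units its members trade. Give all items the price $p(K)/n$ if $n>0$. If $n=0$, then $p(K)=0$, and zero prices suffice.

Now let $G$ have at least three components. By Lemma~\ref{lem:components}, either $h=4$, or $h=3$ and all sellers lie in one component. If all sellers lie in one component, take it as $K_0$ and let each buyer $i$ spread $p_i$ equally over its non-empty packages. These are third-order, and hence also fourth-order, prices. Otherwise $h=4$ and $I\subseteq K_0$, and we spread each $p_j$ equally over the non-empty packages of seller $j$. Agents without such packages have $p_k=0$.
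\end{proof}

Example~\ref{ex:split} shows that payoff equivalence fails in some economy if there is a split $h$-obstruction. Example~\ref{ex:subsidy} shows the same if neither side lies in one component. Together with Lemma~\ref{lem:payoff}, they prove Theorem~\ref{thm:payoff}.

\subsection{Realizing the TU-Core}

For vectors in the TU-core, the assumption on $K_0$ can be dropped.

\begin{lemma}\label{lem:realize}
If $G$ has no split $h$-obstruction, then $\TU(\E)\subseteq\Core_h(\E,G)$ for every economy $\E$.
\end{lemma}

\begin{proof}
Let $\rho\in\TU(\E)$. A blocking coalition $C$ would have $W(C)>\rho(C)$, so we only have to realize $\rho$. Take a direct allocation of a trade with welfare $W(N)$. Put $u_i=v_i(s_i)-\rho_i$ and $c_j=v_j(z_j)+\rho_j\ge0$. Then $u(I)=c(J)$.

Let $S\subseteq J$, and let $B\subseteq I$ contain all buyers with a supplier in $S$. The sellers in $J\setminus S$ can serve the buyers in $I\setminus B$ without giving up more than before. The core inequality for these agents gives $u(I\setminus B)\le c(J\setminus S)$, that is, $u(B)\ge c(S)$. Taking $S=\emptyset$ and $B=\{i\}$ shows that $u_i\ge0$.

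Lemma~\ref{lem:gale} now gives numbers $f_{ij}\ge0$ on the non-empty packages with $\sum_if_{ij}=c_j$ and $\sum_jf_{ij}\le u_i$. The inequalities are tight because $u(I)=c(J)$. Pricing $\omega_{ij}$ at $f_{ij}$ realizes $\rho$ in the fourth and fifth orders.

Let $h\le3$. If one component contains all sellers, apply Lemma~\ref{lem:payoff}. Otherwise, Lemma~\ref{lem:components} shows that $G$ has exactly two components. One of them, say $K$, has $t=u(K_I)-c(K_J)\ge0$, and it suffices to find linear prices at which its net payment is $t$. For $t=0$, use zero prices. For $t>0$, alternative (b) of Lemma~\ref{lem:import} would give $W(K)\ge\rho(K)+t>\rho(K)$. So alternative (a) provides the prices.
\end{proof}

Together with Example~\ref{ex:split}, this proves Theorem~\ref{thm:core}(ii).

\section{Stable Solutions}

We now prove Theorem~\ref{thm:gap}, beginning with the lower bounds. Throughout, $\sigma=\sigma(G)$.

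\subsection{Separations}

An example on a few agents does not immediately extend to the whole network. If the other agents are idle, a coalition can recruit them at an arbitrarily small cost and route money through them. The next lemma gives them payoffs that make this too expensive. Call an economy on $X\subseteq N$ \emph{critical} if every proper subset of $X$ has maximum welfare zero.

\begin{lemma}\label{lem:embed}
Let $\E_0$ be a critical economy on $X\subseteq N$ with $0\in\Core_h(\E_0,G[X])$. If some trade of $\E_0$ has $\sum_iv_i(s_i)=U$ and $\sum_jv_j(z_j)=V>0$, then $\alpha_h(G)\ge U/V$.
\end{lemma}

\begin{proof}
Fix a buyer $i_0\in X$ and a seller $j_0\in X$, and let $D=N\setminus X$. Let $W_0$ be the welfare function of $\E_0$, and let $\Lambda$ exceed the sum of the buyers' maximum valuations in $\E_0$. We extend $\E_0$ to an economy $\E$ on $N$ by adding one unit of a new item $g_k$, called a \emph{token}, for each $k\in D$.
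\begin{itemize}
\item A seller $j\in D$ owns only $g_j$ and has valuation zero. If a bundle contains $m\ge1$ of these sellers' tokens, then $i_0$ values it at $m\Lambda$. If it contains none, then $i_0$ values its original items as before.
\item A buyer $i\in D$ values a bundle at $\Lambda$ if it contains $g_i$, and at zero otherwise. These buyers' tokens are owned by $j_0$. The valuation of $j_0$ is its old valuation of the original items in the bundle, plus $\Lambda$ if the bundle contains both a token and an original item.
\end{itemize}
All other agents ignore tokens. These valuations are monotone. Let $\rho_k=\Lambda$ for $k\in D$ and $\rho_k=0$ for $k\in X$. To realize $\rho$, trade only the tokens, sending each directly to the buyer who values it. Charge $\Lambda$ for each seller's token and zero for each buyer's token. These prices are linear.

Suppose that a coalition $C$ blocks $\rho$. The welfare of its trade then exceeds $\Lambda|C\cap D|$. Let $m$ be the number of tokens that reach the buyer who values them, so that $m\le|C\cap D|$. If $i_0$ receives a seller's token, then $i_0$ gains nothing from original items, and by criticality the welfare is at most $m\Lambda$. The same bound follows from criticality if $j_0$ sells a token and no original item. If $j_0$ sells a token and an original item, the welfare is at most $m\Lambda+W_0(X)-\Lambda<m\Lambda$.

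Hence none of these events occurs. It follows that $m=0$ and that the welfare is at most $W_0(C\cap X)<\Lambda$. Therefore $C\cap D=\emptyset$, and no token is traded. But then $C$ blocks the zero vector in $\E_0$, a contradiction. Thus $\rho\in\Core_h(\E,G)$, and~\eqref{eq:alpha} for the given trade of $X$ reads $U\le\alpha V$.
\end{proof}

\begin{corollary}\label{cor:lower}
We have $\alpha_2(G)\ge\sigma$ and $\alpha_3(G)\ge\sigma$. If $G$ has a seller triple, then $\alpha_1(G)=\infty$. If $G$ has a buyer triple, then $\alpha_1(G)\ge2$ and $\alpha_2(G)\ge3/2$.
\end{corollary}

\begin{proof}
For the first claim, we may assume $\sigma\ge2$. Let $X$ consist of a pair $i,j$ attaining the maximum in the definition of $\sigma$, together with the $\sigma-1$ other sellers adjacent to neither. Both $i$ and $j$ are isolated in $G[X]$, so Lemma~\ref{lem:embed} applies to Example~\ref{ex:equal} with $n=\sigma$. For the other claims, apply the lemma to Examples~\ref{ex:sizes} and~\ref{ex:buyers}, with $M\to\infty$ in the first order, and to Example~\ref{ex:buyers} with $M=1$ in the second order.
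\end{proof}

\subsection{Personalized Prices}

For the upper bounds, fix an economy and a vector $\rho\ge0$. We show how to turn a large violation of~\eqref{eq:alpha} into a blocking assignment.

\begin{definition}[Proposal]
A \emph{proposal} consists of a coalition $C$ with $C_I\ne\emptyset$, a direct allocation $(\omega_{ij})$ of a trade of $C$, and positive \emph{budgets} $u_i$ and \emph{costs} $c_j$ such that
\[
u_i<v_i(s_i)-\rho_i\quad(i\in C_I),\qquad c_j>v_j(z_j)+\rho_j\quad(j\in C_J).
\]
Its \emph{ratio} is $u(C_I)/c(C_J)$.
\end{definition}

Every buyer in a proposal has $s_i\ne0$, so the ratio is well defined. By monotonicity, a proposal remains a proposal if we delete some, but not all, buyers with their packages, or delete sellers who supply nobody. The same holds if we rearrange packages so that the buyers' cumulative bundles only grow and the sellers' only shrink.

If $\rho$ is not $\alpha$-stable, then there is a proposal of ratio greater than $\alpha$. To obtain it, take a trade violating~\eqref{eq:alpha}, delete the buyers with $v_i(s_i)\le\rho_i$, and choose the budgets and costs close enough to their bounds. Conversely, the coalition of a proposal blocks $\rho$ whenever there are admissible prices with
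\begin{equation}\label{eq:block}
p(K_I)-p(K_J)\le u(K_I)-c(K_J)\qquad\text{for every component $K$ of $G[C]$.}
\end{equation}

\begin{lemma}\label{lem:flow}
Let $\beta>0$. From any proposal of ratio at least $\beta$, one can obtain by deleting agents a proposal that admits numbers $f_{ij}\ge0$, vanishing when $\omega_{ij}=0$, with
\[
\sum_jf_{ij}\le u_i/\beta\quad\text{for every buyer $i$},\qquad\sum_if_{ij}=c_j\quad\text{for every seller $j$}.
\]
\end{lemma}

\begin{proof}
For a set $B$ of buyers, let $\Gamma(B)$ be the set of their suppliers. Choose an inclusion-minimal non-empty $B\subseteq C_I$ with $u(B)\ge\beta c(\Gamma(B))$, and keep only $B\cup\Gamma(B)$. Let $\emptyset\ne S\subseteq\Gamma(B)$, and let $B_S\ne\emptyset$ be the set of buyers in $B$ with a supplier in $S$. By minimality,
\[
u(B\setminus B_S)\le\beta c(\Gamma(B\setminus B_S))\le\beta c(\Gamma(B)\setminus S),
\]
which also holds if $B_S=B$. Subtracting gives $u(B_S)\ge\beta c(S)$. Now apply Lemma~\ref{lem:gale}.
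\end{proof}

The first part of the next lemma is essentially due to Grosz \& Vanoli, who prove the corresponding statement by rerouting side payments. The second part gives the exact gap in the third order.

\begin{lemma}\label{lem:personal}
We have $\alpha_4(G)=\alpha_5(G)=1$ and $\alpha_3(G)\le\sigma$.
\end{lemma}

\begin{proof}
If $\rho$ is not $1$-stable, apply Lemma~\ref{lem:flow} with $\beta=1$ and price $\omega_{ij}$ at $f_{ij}$. Then~\eqref{eq:block} holds, so $\rho$ is blocked in the fourth and fifth orders.

If $\rho$ is not $\sigma$-stable, apply Lemma~\ref{lem:flow} with $\beta=\sigma$, and let $C$ be the resulting coalition. For a buyer $i$ and a component $K$ of $G[C]$, let $n_i(K)$ be the number of suppliers of $i$ in $K$, and let $f_i(K)=\sum_{j\in K_J}f_{ij}$. Denote the component of $i$ by $K^i$. We charge $i$ the same price
\[
P_i=\max\bigl\{f_i(K)/n_i(K):\ K\ne K^i,\ n_i(K)>0\bigr\}
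\]
for every non-empty bundle, with $P_i=0$ if there is no such component. These are third-order prices, and $i$ pays at least $f_i(K)$ to each component $K\ne K^i$.

Suppose that the maximum is attained at $K^*$, and fix a supplier $j\in K^*$ of $i$. The suppliers of $i$ outside $K^i\cup K^*$ are adjacent to neither $i$ nor $j$, so there are at most $\sigma-1$ of them. The total that $i$ pays to other components is therefore at most
\[
P_i\bigl(n_i(K^*)+\sigma-1\bigr)\le\sigma f_i(K^*)\le u_i-f_i(K^i).
\]
This last bound also holds if $i$ has no supplier outside $K^i$. Payments inside a component cancel. Hence the net payment of any component $K$ is at most
\[
\sum_{i\in K_I}\bigl(u_i-f_i(K)\bigr)-\sum_{i\in C_I\setminus K}f_i(K)=u(K_I)-c(K_J),
\]
and $C$ blocks $\rho$ in the third order.
\end{proof}

\subsection{Linear Prices}

Under linear prices, a buyer with a large budget can contribute more by purchasing units that it does not need. We combine this with a single unit price, in the spirit of the balanced posted prices of~\cite{FGLposted}.

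\begin{lemma}\label{lem:linear}
Let $\rho\in\Core_h(\E,G)$ with $h\in\{1,2\}$.
\begin{enumerate}[label=(\alph*)]
\item The coalition of every proposal of ratio at least $1$ has at least three components.
\item If there is a proposal of ratio at least $\alpha\ge2$, then there is one of ratio at least $\alpha-1$ whose coalition has at least three components and has sellers in more than one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $G[C]$ is connected, zero prices satisfy~\eqref{eq:block}. If it has two components, one of them, say $K$, has $t=u(K_I)-c(K_J)\ge0$. Apply Lemma~\ref{lem:import}. In alternative (b), the connected coalition $K$ blocks by itself at zero prices. In alternative (a), choose linear prices at which the net payment of $K$ is $t$. The other component has net payment $-t$, and~\eqref{eq:block} holds for it because $u(C_I)\ge c(C_J)$. Every case contradicts the stability of $\rho$.

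(b) Let $V=c(C_J)$, let $Q=\sum_i|s_i|$ be the number of traded units, and let $\lambda=V/Q$. Put
\[
B=\{i\in C_I:\ u_i\ge\lambda|s_i|\}.
\]
The buyers outside $B$ have total budget at most $\lambda Q=V$. Deleting them, and keeping all sellers, leaves a proposal of ratio at least $\alpha-1\ge1$ on $C'=B\cup C_J$. By (a), the graph $G[C']$ has at least three components.

Suppose that one of these components contains $C_J$. At the unit price $\lambda$, a buyer $i\in B$ can afford $m_i=\lfloor u_i/\lambda\rfloor\ge|s_i|$ units. Since $|s_i|\ge1$,
\[
\sum_{i\in B}m_i\ \ge\ \sum_{i\in B}\Bigl(\frac{u_i}{\lambda}-|s_i|\Bigr)\ \ge\ \sum_{i\in C_I}\Bigl(\frac{u_i}{\lambda}-|s_i|\Bigr)\ \ge\ (\alpha-1)Q\ \ge\ Q.
\]
So the units of the deleted buyers can be distributed among $B$ in such a way that each $i\in B$ holds at most $m_i$ units in total. Let the sellers give up their original bundles, and price every item at $\lambda$. Each buyer pays at most its budget, and the sellers together receive $V$. As all sellers share a component, \eqref{eq:block} holds for $C'$, a contradiction.
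\end{proof}

\begin{corollary}\label{cor:linear}
Let $h\in\{1,2\}$. If $G$ has no seller triple, then $\alpha_h(G)\le2$. If it has no buyer triple either, then $\alpha_h(G)=1$.
\end{corollary}

\begin{proof}
If a core vector is not $2$-stable, Lemmas~\ref{lem:linear}(b) and~\ref{lem:components}(b) yield a seller triple. If it is not $1$-stable, Lemmas~\ref{lem:linear}(a) and~\ref{lem:components} yield a triple of one of the two kinds.
\end{proof}

\subsection{Anonymous Bundle Prices}

It remains to treat the second order in the presence of seller triples. The difficulty is that buyers with very different budgets may receive identical packages, which must have the same price. We rearrange the trade to remove these conflicts. A buyer that shares a package with many poorer buyers takes over a larger package from one or two of them. If it shares the package with only a few, they are deleted.

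Call a non-empty package $\omega_{ij}$ \emph{exposed} if $i$ and $j$ are non-adjacent. Only these packages matter, since the price of any other package can be corrected by a side payment. A proposal is \emph{separated} if any two buyers that hold equal exposed packages have equal budgets.

\begin{lemma}\label{lem:separate}
Let $d$ and $L$ be positive integers with $2^L\ge2d(d+2)$. Consider a proposal of ratio $R$ in which every buyer is non-adjacent to at most $d$ sellers of the coalition. Then there is a separated proposal of ratio at least $R/(4L)$ on a subset of the same agents.
\end{lemma}

\begin{proof}
We keep all sellers and their costs. Round each budget down to an integer power of two, and group the buyers by the residue of the exponent modulo $L$. Keep only a group with the largest total budget $U$. The ratio is now at least $R/(2L)$, and any two different budgets differ by a factor of at least $2^L$.

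Process the buyers in order of non-decreasing budget. While processing $i$, we change only the packages of $i$ and delete only buyers with strictly smaller budgets, whom we call \emph{poorer}. In particular, $i$ is still present when its turn comes. Call a non-empty bundle \emph{popular} if at least $d+1$ of the remaining poorer buyers hold it as a package.

As long as $i$ has a popular exposed package $\omega_{ij}$, perform the following step. Among the popular bundles that contain $\omega_{ij}$, choose a maximal one $\omega^*$. Select $d+1$ poorer buyers holding $\omega^*$, and for each of them a seller from which it receives this package. Since $i$ is non-adjacent to at most $d$ sellers, one of two cases applies.
\begin{itemize}
\item One selected seller $j'$ is adjacent to $i$. Delete the corresponding buyer, cancel $\omega_{ij}$, and add $\omega^*$ to the package that $i$ receives from $j'$.
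\item The same seller $j'$ was selected for two buyers. Delete both buyers, cancel $\omega_{ij}$, and then add $2\omega^*$ to the package that $i$ receives from $j'$. Here $j'=j$ is allowed.
\end{itemize}
In both cases, the added units were previously sent by $j'$ to the deleted buyers. So the sellers' cumulative bundles only shrink. The cumulative bundle of $i$ only grows, because $\omega^*\ge\omega_{ij}$. Hence we still have a proposal.

In the first case, the new package is not exposed. In the second, it strictly contains $\omega^*$, so it is not popular by maximality. Deleting buyers never makes a bundle popular. Each step thus reduces the number of popular exposed packages of $i$. There are at most $d$ steps, and they delete at most $2d$ buyers.

After these steps, each of the at most $d$ exposed packages of $i$ is held by at most $d$ poorer buyers. Delete all of those buyers. Now no exposed package of $i$ is held by a poorer buyer. This remains true until the end, because $i$ and all poorer buyers have been processed and their packages do not change again. The final proposal is therefore separated.

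Processing $i$ deletes at most $d^2+2d$ buyers, each with budget at most $2^{-L}u_i$. Their total budget is at most $u_i/2$. Summing over the buyers shows that at least $U/2$ of the budget survives.
\end{proof}

\begin{lemma}\label{lem:second}
If $\sigma\ge2$, then $\alpha_2(G)\le16\sigma\log_2(4\sigma)$.
\end{lemma}

\begin{proof}
Put $d=2\sigma-2$ and $L=\lceil3+2\log_2\sigma\rceil$. Then $2^L\ge8\sigma^2\ge2d(d+2)$ and $L\le2\log_2(4\sigma)$. It suffices to show that every $\rho\in\Core_2(\E,G)$ is $8\sigma L$-stable.

Suppose that $\rho$ is not. By Lemmas~\ref{lem:linear}(b) and~\ref{lem:components}(b), there is a proposal of ratio at least $8\sigma L-1\ge4L(d+1)$ in which every buyer is non-adjacent to at most $d$ sellers. Lemma~\ref{lem:separate} gives a separated proposal of ratio at least $d+1$. Apply Lemma~\ref{lem:flow} to it with $\beta=d+1$. The resulting proposal is still separated, and each buyer has at most $d$ exposed packages.

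Set $p(\omega)=u_i/(d+1)$ if $\omega$ is an exposed package of some buyer $i$, and $p(\omega)=0$ otherwise. By separation, this is a well-defined second-order pricing system. For each adjacent buyer--seller pair $i,j$, use a side payment to change the total amount that $i$ pays to $j$ to $f_{ij}$. On an exposed package $\omega_{ij}$, the seller receives $u_i/(d+1)\ge f_{ij}$. Hence each seller $j$ receives at least $\sum_if_{ij}=c_j$. Each buyer $i$ pays at most
\[
d\cdot\frac{u_i}{d+1}+\sum_jf_{ij}\le u_i.
\]
All members of the coalition are strictly better off than under $\rho$, a contradiction.
\end{proof}

\subsection{Stability-Equivalent Settings and Welfare}

Corollaries~\ref{cor:lower} and~\ref{cor:linear} and Lemmas~\ref{lem:personal} and~\ref{lem:second} together prove Theorem~\ref{thm:gap}.

Every realized vector satisfies $\rho(N)\le W(N)$. A vector in $\Core_h(\E,G)$ therefore belongs to the TU-core if and only if it is $1$-stable. By Theorem~\ref{thm:gap}, we have $\alpha_h(G)=1$ exactly when $G$ has no $h$-obstruction. This proves Theorem~\ref{thm:core}(i). For partitions, the criterion takes a simple form.

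\begin{corollary}\label{cor:partition}
Let $\T$ be any partition of $N$. The $\T$-core of the $h^{\mathrm{th}}$-order market without further side payments equals the TU-core in every economy if and only if $h\ge4$, or $|\T|\le2$, or $h=3$ and one block contains all sellers.
\end{corollary}

\begin{proof}
The network is a disjoint union of cliques, so an independent set has at most one agent in each block. Each listed condition thus excludes $h$-obstructions. In every other case, Lemma~\ref{lem:components} provides one.
\end{proof}

If the sellers have no use for their items, $\alpha$-stability implies the usual multiplicative approximation of the core.

\begin{corollary}\label{cor:welfare}
Suppose that all sellers have valuation zero and that $\alpha=\alpha_h(G)<\infty$. Then every $\rho\in\Core_h(\E,G)$ satisfies $\rho(C)\ge W(C)/\alpha$ for all coalitions $C$. In particular, every stable outcome achieves at least a $1/\alpha$ fraction of the maximum welfare.
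\end{corollary}

\begin{proof}
For an optimal trade of $C$, inequality~\eqref{eq:alpha} gives $W(C)\le\rho(C_I)+\alpha\rho(C_J)\le\alpha\rho(C)$.
\end{proof}

For instance, consider a combinatorial auction with one seller of valuation zero, linear prices, and no side payments. Every outcome in its core achieves at least half of the maximum welfare, for arbitrary monotone valuations of the buyers.

\section{Concluding Remarks}

In each of the five market settings, equivalence with the TU-core in all economies is decided by the three-agent subgraphs of the side-payment network. When it fails, stable outcomes still satisfy the TU-core inequalities up to a factor that depends only on the network, except under linear prices in the presence of a seller triple. These guarantees concern the stable outcomes that exist; the core may be empty~\cite{GV}. We have not determined the exact gap for anonymous bundle prices. In particular, it remains open whether $\alpha_2(G)=O(\sigma(G))$.

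\appendix

\section{Summary of Stability Gaps}

The table specializes Theorem~\ref{thm:gap} to the five regimes of~\cite{GV}, with at least two buyers and $n\ge2$ sellers. An interval gives lower and upper bounds.
\begin{center}
\begin{tabular}{l|c|c|c|c}
Side payments & 1st order & 2nd order & 3rd order & 4th, 5th order\\\hline
Full or separate & $1$ & $1$ & $1$ & $1$\\
Among sellers & $2$ & $[3/2,\,2]$ & $1$ & $1$\\
Among buyers, or none & $\infty$ & $[n,\,16n\log_2(4n)]$ & $n$ & $1$
\end{tabular}
\end{center}

\section{Examples}

\subsection{Stability Counterexamples}

The first three examples are critical economies with a single kind of item. They are parametrized relatives of the priceability examples in \cite[Appendix~C]{GV}. In each of them, the zero vector is realized by not trading. By criticality, only the full set $X$ of agents could block it, and only with a trade of positive welfare. The numbers $U$ and $V$ are those of Lemma~\ref{lem:embed}.

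\begin{example}[Equal offers]\label{ex:equal}
There are one buyer $i$ and $n\ge2$ sellers, each of whom owns one unit. One seller $j$ values its unit at $1$, and the others have valuation zero. The buyer values $n$ units at $n$ and fewer units at zero. Suppose that $i$ and $j$ are isolated in $G[X]$.

Positive welfare requires that every seller sends its unit to $i$. This trade has $U/V=n$. In the first three orders, all of these packages have the same price $p$. Seller $j$ gains only if $p>1$, and the buyer gains only if $np<n$. So the zero vector is in the core for $h\le3$.
\end{example}

\begin{example}[Offers of different sizes]\label{ex:sizes}
Let $X=\{i,j,j'\}$ be a seller triple, and let $M\ge2$ be an integer. Seller $j$ owns one unit and values it at $1$. Seller $j'$ owns $M-1$ units and has valuation zero. The buyer values $M$ units at $M$ and fewer units at zero.

Positive welfare requires trading all units, which gives $U/V=M$. At a linear price $p$, seller $j$ gains only if $p>1$, and the buyer gains only if $p<1$. So the zero vector is in the first-order core.
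\end{example}

\begin{example}[Two buyers]\label{ex:buyers}
Let $X=\{i,i',j\}$ be a buyer triple, and let $M\ge1$ be an integer. The seller owns $M+1$ units and values every non-empty bundle at $1$. Buyer $i$ also values every non-empty bundle at $1$. Buyer $i'$ values at least $M$ units at $M/(M+1)$, and fewer units at zero.

The only trade of positive welfare gives one unit to $i$ and $M$ units to $i'$. It has $U/V=2-1/(M+1)$. At a linear price $p$, the seller gains only if $p>1/(M+1)$, and $i'$ gains only if $p<1/(M+1)$. So the zero vector is in the first-order core. For $M=1$, the two packages are equal, and the same argument applies in the second order.
\end{example}

\begin{example}[The join does not determine the core]\label{ex:join}
Let $I=\{i_1,i_2,i_3\}$ and $J=\{j_1,j_2\}$. Allow side payments among the buyers, and let
\[
\T=\bigl\{\{i_1,j_1\},\{i_2,j_2\},\{i_3\}\bigr\}.
\]
Then $\T\vee\T^{\mathrm{buy}}=\{N\}$, but $X=\{i_3,j_1,j_2\}$ is a seller triple. Apply Lemma~\ref{lem:embed} to Example~\ref{ex:equal} with $n=2$ and $\Lambda=3$. In the resulting economy, the vector that gives $3$ to each of $i_1,i_2$ and zero to everyone else lies in the $\T$-core for $h\le3$. It is not in the TU-core, since $W(X)=1$.
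\end{example}

\subsection{Equivalence Counterexamples}

In the following examples, all agents who are not mentioned have valuation zero and no endowment.

\begin{example}[Split obstructions]\label{ex:split}
Suppose that $\{i,j,j'\}$ is a split seller triple. Place Example~\ref{ex:equal} with $n=2$ on it. The vector that gives $1$ to $i$ and zero to all other agents is in the TU-core. To realize it, both units must go to $i$. As the three agents lie in different components, the prices must satisfy $p_i=p_j=1$ and $p_{j'}=0$. This is possible in the fifth order. It is impossible for $h\le3$, where the two sellers receive the same price.

Suppose that $\{i,i',j\}$ is a split buyer triple. Place Example~\ref{ex:buyers} with $M=1$ on it. The vector that gives $1/2$ to $j$ and zero to all other agents is in the TU-core. To realize it, each of the two buyers must receive one unit, with $p_i=1$, $p_{i'}=1/2$, and $p_j=3/2$. This is possible in the fifth order. It is impossible for $h\le2$, where the two buyers pay the same price.
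\end{example}

\begin{example}[Subsidies between trades]\label{ex:subsidy}
Suppose that neither $I$ nor $J$ lies in one component of $G$, and denote the component of an agent $k$ by $K^k$. Choose buyers $i_1,i_2$ in different components and sellers $j_1,j_2$ in different components. After exchanging $j_1$ and $j_2$ if necessary, the sets $A=K^{i_1}\cup K^{j_1}$ and $K^{i_2}\cup K^{j_2}$ are disjoint.

For $\ell\in\{1,2\}$, let $j_\ell$ own one unit of an item $a_\ell$ and have valuation zero, where $a_1\ne a_2$. Let $i_\ell$ value a bundle at $1$ if it contains $a_\ell$, and at zero otherwise. Consider the trade that gives $a_\ell$ to $i_\ell$. The fifth-order prices $p_{i_1}=p_{j_2}=1$ and $p_{i_2}=p_{j_1}=0$ give non-negative payoffs whose sum over $A$ is zero. In the first four orders, $j_1$ receives exactly what $i_1$ pays, so every vector realized with this trade has sum $1$ over $A$.
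\end{example}

\end{document}
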